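# A SHORT PROOF OF THE SDR APPROXIMATION BOUND FOR ROBUST MULTICAST BEAMFORMING WITH INTERFERENCE TEMPERATURE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit max-min-fair multicast beamforming with $N$ transmit antennas, $M$ perfectly known secondary channels, and $J$ primary channels known up to norm-bounded errors. Wu, Yue, So and Ma showed by an $\epsilon$-net argument that semidefinite relaxation (SDR), followed by $\mathrm{NR}$ Gaussian randomizations, attains a fraction $\Omega(\frac{1}{MN\log J})$ of the relaxed optimum with probability at least $1-(3/4)^{\mathrm{NR}}$. We give a proof of a few lines, in which one application of the Cauchy–Schwarz inequality handles the power constraint and all the interference constraints together. For the same algorithm and the same success probability, the proof gives the stronger ratio $\frac{1}{8MN}$, which does not depend on $J$. We also show that, for fixed $\mathrm{NR}$ and $M\ge N\ge 2$, this order cannot be improved for that algorithm.

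**Index Terms**— Multicast, robust beamforming, semidefinite relaxation (SDR), Gaussian randomization, approximation bounds.

## 1. INTRODUCTION

In a cognitive radio network, a secondary base station (SBS) may multicast to its secondary users (SUs) provided that the interference at each primary user (PU) stays below a prescribed level. The SBS seldom knows the primary channels exactly. A worst-case design therefore imposes each interference temperature (IT) constraint over a whole ball of possible channels. Maximizing the smallest signal-to-noise ratio (SNR) among the SUs is NP-hard even without PUs [1]. The usual approach is to solve a semidefinite relaxation (SDR) and to draw Gaussian beamformers from its solution. The question is how much SNR this procedure can lose.

Several earlier works address this question. Luo *et al.* [2] proved a ratio of order $1/M$ for complex problems with $M$ homogeneous quadratic constraints, and Chang *et al.* [3] obtained the same order for max-min-fair multigroup multicasting. With $J$ perfectly known power constraints, a union bound over the constraints leads to the order $1/(M\log J)$ [4]. The robust problem has infinitely many constraints, and was treated by Wu, Yue, So and Ma [5]. They cover each error sphere by an exponentially large net, expand an arbitrary error as an infinite series of net points, and apply a Gaussian tail bound at every net point. This gives the ratio $\Omega(\frac{1}{MN\log J})$. We know of no other published proof of their theorem.

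In this paper, we show that the IT constraints need no union bound at all. Write the Gaussian sample as $\boldsymbol\xi=\boldsymbol B\boldsymbol z$, where $\boldsymbol B\boldsymbol B^H$ is the SDR solution and $\boldsymbol z$ is standard Gaussian. Then $\boldsymbol\xi/\|\boldsymbol z\|$ is *always* feasible, by the Cauchy–Schwarz inequality. It remains only to bound the scalar $\|\boldsymbol z\|^2$, for which Markov's inequality suffices. The resulting ratio is $1/(8MN)$.

The ingredients have precedents. The combination of Markov's inequality with a union bound over the SUs is the standard one from [2]. The normalized vector $\boldsymbol B\boldsymbol z/\|\boldsymbol z\|$ is, up to a constant, the elliptic stochastic beamformer of [6]. Its instantaneous power is bounded deterministically in [4] (Proposition 2 of the arXiv version), in a study of peak-to-average power ratios, and our Lemma 1 is an inequality of the same kind. Our contribution is to observe that such an inequality removes the semi-infinite difficulty in [5], and the factor $\log J$ with it.

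Section 2 recalls the problem and the algorithm. Section 3 contains the complete proof of the bound. Section 4, which is not needed for that proof, examines sharpness, and Section 5 concludes.

Throughout, $(\cdot)^H$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean norm, and $\boldsymbol e_k$ is the $k$th standard basis vector. We write $\boldsymbol X\succeq\boldsymbol Y$ when $\boldsymbol X-\boldsymbol Y$ is Hermitian positive semidefinite. The circularly symmetric complex Gaussian law with mean zero and covariance $\boldsymbol W$ is $\mathcal{CN}(\boldsymbol 0,\boldsymbol W)$. Logarithms are natural.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [5]. An SBS with $N$ antennas and power budget $P>0$ serves $M$ single-antenna SUs in the presence of $J$ PUs.

### 2.1. Problem Formulation

The channel $\boldsymbol h_i\in\mathbb C^N$ of SU $i$ is known, and we absorb the noise level into it. A beamformer $\boldsymbol w\in\mathbb C^N$ thus has worst SNR

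$$
s(\boldsymbol w)=\min_{i=1,\dots,M}|\boldsymbol h_i^H\boldsymbol w|^2 .
$$

The channel of PU $j$ is only known to lie in the ball

$$
\mathcal G_j=\{\boldsymbol a_j+\boldsymbol f:\ \|\boldsymbol f\|\le\delta_j\},
$$

where $\boldsymbol a_j\in\mathbb C^N$ and $\delta_j\ge0$. This PU tolerates interference up to a level $\eta_j>0$. We collect the power and IT constraints in the single function

$$
\rho(\boldsymbol w)=\max\left\{\frac{\|\boldsymbol w\|^2}{P},\ \max_{j=1,\dots,J}\ \max_{\boldsymbol g\in\mathcal G_j}\frac{|\boldsymbol g^H\boldsymbol w|^2}{\eta_j}\right\}. \tag{1}
$$

The design problem is then

$$
\max_{\boldsymbol w}\ s(\boldsymbol w)\quad\text{s.t.}\quad\rho(\boldsymbol w)\le1. \tag{2}
$$

Both $s$ and $\rho$ are homogeneous of degree two, and $\rho(\boldsymbol w)>0$ whenever $\boldsymbol w\ne\boldsymbol 0$.

### 2.2. The SDR and Gaussian Randomization

Replacing $\boldsymbol w\boldsymbol w^H$ by a positive semidefinite matrix gives the relaxation

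$$
\begin{aligned}
\max_{\boldsymbol W\succeq\boldsymbol 0}\quad&\min_{i=1,\dots,M}\boldsymbol h_i^H\boldsymbol W\boldsymbol h_i\\
\text{s.t.}\quad&\mathrm{Tr}(\boldsymbol W)\le P,\\
&\boldsymbol g^H\boldsymbol W\boldsymbol g\le\eta_j\quad\text{for all }\boldsymbol g\in\mathcal G_j,\ j=1,\dots,J.
\end{aligned} \tag{3}
$$

In [5], this problem is put in semidefinite programming form by the $\mathcal S$-lemma. Our proof uses only that the resulting matrix $\boldsymbol W^\star$ is feasible for (3). A beamformer is extracted from $\boldsymbol W^\star$ as follows.

---

**Algorithm 1** Gaussian randomization [5]

1. **input:** $\boldsymbol W^\star$ and an integer $\mathrm{NR}\ge1$.
2. Draw $\boldsymbol\xi^1,\dots,\boldsymbol\xi^{\mathrm{NR}}$ independently from $\mathcal{CN}(\boldsymbol 0,\boldsymbol W^\star)$.
3. For each $\ell$, put $\boldsymbol w^\ell=\boldsymbol\xi^\ell/\sqrt{\rho(\boldsymbol\xi^\ell)}$, or $\boldsymbol w^\ell=\boldsymbol 0$ if $\boldsymbol\xi^\ell=\boldsymbol 0$.
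4. **output:** a candidate $\hat{\boldsymbol w}\in\{\boldsymbol w^1,\dots,\boldsymbol w^{\mathrm{NR}}\}$ with the largest value of $s$.

---

Every candidate is feasible for (2). The listing in [5] leaves the matrix in its power normalization undefined and omits the minimum over $i$ in its selection step. We have used the intended readings, namely $\boldsymbol\xi^\ell(\boldsymbol\xi^\ell)^H$ and the worst SNR.

## 3. APPROXIMATION ACCURACY ANALYSIS

Our main result is the following.

**Theorem 1.** *Let $\boldsymbol W^\star$ be feasible for Problem (3), for example an optimal solution, and put $v^\star=\min_i\boldsymbol h_i^H\boldsymbol W^\star\boldsymbol h_i$. Then the output of Algorithm 1 satisfies*

$$
\Pr\left(\min_{i=1,\dots,M}|\boldsymbol h_i^H\hat{\boldsymbol w}|^2\ \ge\ \frac{v^\star}{8MN}\right)\ \ge\ 1-(3/4)^{\mathrm{NR}}. \tag{4}
$$

This contains [5, Theorem 1], because for $J\ge2$,

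$$
\frac1{8MN}\ \ge\ \frac{\log 2}{8}\cdot\frac1{MN\log J}.
$$

It also covers $J=1$, where the factor $\log J$ in [5] has to be read as a constant. The bound is uniform in the channels, the error radii and the thresholds.

### 3.1. Proof of Theorem 1

All the constraints are handled by one deterministic inequality, which we prove in Section 3.2.

**Lemma 1.** *If $\boldsymbol W^\star=\boldsymbol B\boldsymbol B^H$ is feasible for (3), then $\rho(\boldsymbol B\boldsymbol z)\le\|\boldsymbol z\|^2$ for every vector $\boldsymbol z$.*

We may assume $v^\star>0$, since (4) is trivial otherwise. Consider one trial, and write its sample as $\boldsymbol\xi=\boldsymbol B\boldsymbol z$ with $\boldsymbol B=(\boldsymbol W^\star)^{1/2}$ and $\boldsymbol z\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_N)$. Since $\mathbb E\|\boldsymbol z\|^2=N$, Lemma 1 and Markov's inequality give

$$
\Pr\big(\rho(\boldsymbol\xi)>2N\big)\ \le\ \Pr\big(\|\boldsymbol z\|^2>2N\big)\ \le\ \frac12. \tag{5}
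$$

Each $\boldsymbol h_i^H\boldsymbol\xi$ is a circularly symmetric complex Gaussian scalar, so $|\boldsymbol h_i^H\boldsymbol\xi|^2$ is exponentially distributed with mean $\boldsymbol h_i^H\boldsymbol W^\star\boldsymbol h_i\ge v^\star$. Hence

$$
\Pr\Big(s(\boldsymbol\xi)<\frac{v^\star}{4M}\Big)\ \le\ M\big(1-e^{-1/(4M)}\big)\ \le\ \frac14. \tag{6}
$$

With probability at least $1/4$, neither of the events in (5) and (6) occurs. In that case $\boldsymbol\xi\neq\boldsymbol 0$, and the candidate from this trial has worst SNR

$$
\frac{s(\boldsymbol\xi)}{\rho(\boldsymbol\xi)}\ \ge\ \frac{v^\star/(4M)}{2N}\ =\ \frac{v^\star}{8MN}.
$$

The trials are independent and the best one is returned, so (4) follows. ∎

### 3.2. Proof of Lemma 1

For every $\boldsymbol g\in\mathbb C^N$, the Cauchy–Schwarz inequality gives

$$
|\boldsymbol g^H\boldsymbol B\boldsymbol z|^2\ \le\ \|\boldsymbol z\|^2\,\|\boldsymbol B^H\boldsymbol g\|^2\ =\ \|\boldsymbol z\|^2\,\boldsymbol g^H\boldsymbol W^\star\boldsymbol g. \tag{7}
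$$

For $\boldsymbol g\in\mathcal G_j$, the right side is at most $\|\boldsymbol z\|^2\eta_j$. Summing (7) over $\boldsymbol g=\boldsymbol e_1,\dots,\boldsymbol e_N$ gives $\|\boldsymbol B\boldsymbol z\|^2\le\|\boldsymbol z\|^2\,\mathrm{Tr}(\boldsymbol W^\star)\le\|\boldsymbol z\|^2P$. Thus every ratio in (1), evaluated at $\boldsymbol B\boldsymbol z$, is at most $\|\boldsymbol z\|^2$. ∎

**Remark.** The shape of the sets $\mathcal G_j$ played no role, so Theorem 1 holds for arbitrary nonempty compact uncertainty sets. If $\boldsymbol W^\star$ has rank $r\ge1$, we may also take $\boldsymbol B\in\mathbb C^{N\times r}$ and $\boldsymbol z\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_r)$, which replaces $N$ by $r$ in (4).

## 4. SHARPNESS OF THE BOUND

We now ask whether the short argument loses anything, and where the factor $N$ comes from. Our examples use the parameters

$$
J=1,\qquad\boldsymbol a_1=\boldsymbol 0,\qquad\delta_1=\eta_1=1,\qquad P=N,\qquad\|\boldsymbol h_i\|=1\ \text{ for all } i. \tag{8}
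$$

Here $\rho(\boldsymbol w)=\|\boldsymbol w\|^2$, and the feasible set of (3) is $\{\boldsymbol W:\boldsymbol 0\preceq\boldsymbol W\preceq\boldsymbol I_N\}$. Hence $\boldsymbol W^\star=\boldsymbol I_N$ is optimal, with $v^\star=1$.

If the $\boldsymbol h_i$ span $\mathbb C^N$, this optimum is unique. Indeed, any optimal $\boldsymbol W$ satisfies $\boldsymbol h_i^H(\boldsymbol I_N-\boldsymbol W)\boldsymbol h_i=0$ for all $i$. Since $\boldsymbol I_N-\boldsymbol W\succeq\boldsymbol 0$, this forces $(\boldsymbol I_N-\boldsymbol W)\boldsymbol h_i=\boldsymbol 0$ for all $i$.

**Proposition 1.** *Let $M\ge N\ge2$ and $0<t<1$. There is an instance of the form (8) whose relaxation has a unique optimal solution, and for which Algorithm 1, applied to that solution, satisfies*

$$
\Pr\big(s(\hat{\boldsymbol w})\ge t\,v^\star\big)\ \le\ \mathrm{NR}\cdot(1-t)^{M(N-1)}. \tag{9}
$$

*Proof:* With $\boldsymbol W^\star=\boldsymbol I_N$, each candidate is a random unit vector $\boldsymbol u$ whose law does not depend on the SU channels. Choose $\boldsymbol h_1,\dots,\boldsymbol h_M$ uniformly from the unit sphere, independently of each other and of $\boldsymbol u$.

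For fixed $\boldsymbol u$, unitary invariance shows that $|\boldsymbol h_i^H\boldsymbol u|^2$ is distributed as $E_1/(E_1+\dots+E_N)$, where the $E_k$ are independent exponential variables of mean one. Conditioning on $E_2,\dots,E_N$ gives

$$
\Pr\big(|\boldsymbol h_i^H\boldsymbol u|^2\ge t\ \big|\ \boldsymbol u\big)=\mathbb E\exp\Big(-\frac{t}{1-t}\sum_{k=2}^NE_k\Big)=(1-t)^{N-1}.
$$

The average of $\Pr_{\boldsymbol u}(s(\boldsymbol u)\ge t)$ over the channels is therefore $(1-t)^{M(N-1)}$. With positive probability, the channels give a value no larger than this average. They also span $\mathbb C^N$ almost surely, because $M\ge N$. Fix channels with both properties, and take a union bound over the $\mathrm{NR}$ trials to obtain (9). ∎

The right side of (9) is at most $\mathrm{NR}\cdot e^{-tM(N-1)}$. So for $M\ge N\ge2$, any ratio $t$ that Algorithm 1 guarantees on all instances with probability at least $1/4$ must satisfy

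$$
t\ \le\ \frac{\log(4\,\mathrm{NR})}{M(N-1)}.
$$

In this range and for fixed $\mathrm{NR}$, Theorem 1 thus has the best possible order.

The factor $N$ is due to the randomization and not to the relaxation. To see this, we combine Lemma 1 with Ball's complex plank theorem [7] (see [8] for a short proof). We need its equal-width case: *for any unit vectors $\boldsymbol b_1,\dots,\boldsymbol b_M\in\mathbb C^N$, there is a unit vector $\boldsymbol u\in\mathbb C^N$ with $|\boldsymbol b_i^H\boldsymbol u|^2\ge1/M$ for all $i$.*

**Proposition 2.** *Let $v^\star$ be the optimal value of (3). Then the optimal value of (2) is at least $v^\star/M$. Whenever $N\ge M$, equality holds for some instance with $v^\star=1$.*

*Proof:* We may assume $v^\star>0$. Let $\boldsymbol W^\star$ be optimal and put $\boldsymbol B=(\boldsymbol W^\star)^{1/2}$, so that $\|\boldsymbol B\boldsymbol h_i\|^2\ge v^\star$. Apply Ball's theorem to $\boldsymbol b_i=\boldsymbol B\boldsymbol h_i/\|\boldsymbol B\boldsymbol h_i\|$, and put $\boldsymbol w=\boldsymbol B\boldsymbol u$. Then $\rho(\boldsymbol w)\le1$ by Lemma 1, and

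$$
|\boldsymbol h_i^H\boldsymbol w|^2=\|\boldsymbol B\boldsymbol h_i\|^2\,|\boldsymbol b_i^H\boldsymbol u|^2\ \ge\ v^\star/M\qquad\text{for all } i.
$$

For equality, take (8) with $\boldsymbol h_i=\boldsymbol e_i$. Every feasible $\boldsymbol w$ then satisfies $s(\boldsymbol w)\le\|\boldsymbol w\|^2/M\le1/M$. ∎

Proposition 2 is an existence statement. We do not claim a polynomial-time method for finding this beamformer.

## 5. CONCLUSIONS

The SDR approximation bound for robust multicast beamforming follows from the Cauchy–Schwarz inequality, Markov's inequality and the exponential distribution. A single Gaussian norm controls every channel in every uncertainty set, so the sets need not be discretized. The proof improves the ratio in [5] to $1/(8MN)$ at the same success probability. For $M\ge N\ge2$ and a fixed number of trials, this is the correct worst-case order for Algorithm 1, while the relaxation itself loses at most a factor $M$.
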